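# A characterization of minimax linear estimators of a restricted mean for one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Summary**

For a one-parameter exponential family with a lower-bounded mean $\theta$, we ask when a linear estimator with slope $1/(1+\lambda)$ is minimax under squared error loss normalized by its own risk. Marchand, Rancourt & Strawderman (2021) proved minimaxity when the squared coefficient of variation converges to $\lambda$ and Karlin's admissibility conditions hold. We remove both hypotheses. It is enough that $\lambda$ lie between the lower and upper limits of the harmonic means of the squared coefficient of variation over long logarithmic intervals. This condition is also necessary for all infinitely divisible families, for all log-concave families, and for samples of size at least two when the variance is of order $\theta^2$. An example shows that necessity can fail for a single observation. When the squared coefficient of variation has a positive finite limit, we also characterize the restricted parameter sets on which minimaxity persists.

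*AMS 2020 subject classifications:* 62C20, 62C15, 62F10, 62F30

*Keywords and phrases:* Conjugate prior; Exponential family; Infinite divisibility; Karlin's theorem; Matuszewska indices; Minimax; Restricted parameters.

## 1. Introduction

A one-sided restriction on a parameter often fails to lower the minimax risk. This was shown for a normal mean by Katz (1961), for gamma scale problems by Kałuszka (1988) and van Eeden (1995), and for a wide class of invariant problems by Marchand & Strawderman (2012). The subject is surveyed by van Eeden (2006). Without invariance, the usual tool is the information inequality (e.g., Hodges & Lehmann, 1951; Brown & Gajek, 1990; Sato & Akahira, 1996), which gives sufficient conditions for minimaxity. Our aim is a condition that is necessary as well.

Let

$$X\sim p_\eta(x)=e^{\eta x-A(\eta)},\qquad \eta\in(\underline\eta,\bar\eta),\tag{1.1}$$

with respect to a $\sigma$-finite measure $\nu$. We assume throughout that the mean $\theta=A'(\eta)$ ranges over an interval $(\underline\theta,\infty)$. We write $\eta(\theta)$ for the inverse map, $\mathbb V(\theta)$ for the variance, and $\kappa(\theta)=\mathbb V(\theta)/\theta^2$. For $\lambda\in[0,\infty)$ and $\gamma\in\mathbb R$, consider the estimator $\delta_{\lambda,\gamma}(X)=(X+\gamma\lambda)/(1+\lambda)$ and the loss

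$$L_{\lambda,\gamma}(\theta,\delta)=\frac{(\delta-\theta)^2}{w(\theta)},\qquad w(\theta)=\mathbb E_\theta(\delta_{\lambda,\gamma}(X)-\theta)^2=\frac{\mathbb V(\theta)+\lambda^2(\theta-\gamma)^2}{(1+\lambda)^2}.\tag{1.2}$$

The estimator $\delta_{\lambda,\gamma}$ is *self-minimax* on a set $\Theta_0$ if it is minimax there under (1.2), that is, if no estimator has maximum risk less than 1 on $\Theta_0$. Lower bounds $\theta_0$ are always taken larger than $\underline\theta$.

The closest earlier result is Theorem 2.2, with Corollary 2.2, of Marchand, Rancourt & Strawderman (2021), hereafter MRS. It states that $\delta_{\lambda,\gamma}$ is self-minimax on $[\theta_0,\infty)$ if $\kappa(\theta)\to\lambda$ as $\theta\to\infty$ and the integrals of Karlin (1958),

$$\int_{\eta_0}^{\bar\eta}e^{\lambda\{A(\eta)-\gamma\eta\}}\,d\eta\quad\text{and}\quad\int_{\underline\eta}^{\eta_0}e^{\lambda\{A(\eta)-\gamma\eta\}}\,d\eta,\tag{1.3}$$

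both diverge. Their Theorem 2.1 rules out self-minimaxity of $\delta_{\lambda,0}$ when $\lambda$ is outside the closed range of $\kappa$ on the restricted space. Neither result settles the question when $\kappa\to\lambda$ but an integral in (1.3) converges, or when $\kappa$ oscillates about $\lambda$ without converging.

We show that the answer depends on the harmonic means

$$H(a,b)=\log(b/a)\Big/\int_a^b\frac{d\theta}{\theta\,\kappa(\theta)}=\frac{\log(b/a)}{A(\eta(b))-A(\eta(a))}\tag{1.4}$$

through their extreme limits

$$\lambda_*=\lim_{N\to\infty}\ \inf_{a\ge N,\ b/a\ge N}H(a,b),\qquad \lambda^*=\lim_{N\to\infty}\ \sup_{a\ge N,\ b/a\ge N}H(a,b).\tag{1.5}$$

These are the reciprocals of the Matuszewska indices of $\theta\mapsto e^{A(\eta(\theta))}$ (Bingham, Goldie & Teugels, 1987, Chapter 2). If $\kappa_*$ and $\kappa^*$ denote the lower and upper limits of $\kappa$ at infinity, then

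$$0\le\kappa_*\le\lambda_*\le\lambda^*\le\kappa^*\le\infty.$$

Our main result, Theorem 2.2, states that the condition

$$\lambda_*\le\lambda\le\lambda^*\tag{1.6}$$

implies self-minimaxity under every lower-bound restriction, in every family (1.1). It also states that (1.6) is necessary in a large class of families.

Necessity is the harder direction and is treated in Section 2.1. We obtain nearly least favourable priors by a separation argument in the tradition of Stein (1955), and then localize and rescale them. Limits of rescaled exponential families were studied by Balkema, Klüppelberg & Resnick (1999); here only subsequential limits are available. We identify the limiting prior by adapting the idea of Diaconis & Ylvisaker (1979) that a linear posterior mean forces a conjugate prior. Section 2.2 contains the main theorem and Section 2.3 gives examples. Section 3 deals with restrictions other than half-lines.

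## 2. Main results

Replacing $X$ by $X-\gamma$ turns the problem for $\delta_{\lambda,\gamma}$ on $\Theta_0$ into the problem for $\delta_{\lambda,0}$ on $\Theta_0-\gamma$. Since $(\theta-\gamma)/\theta\to1$, this does not change $\kappa_*,\kappa^*,\lambda_*,\lambda^*$, or the limit laws defined next. We therefore take $\gamma=0$ in all proofs.

For a sequence $c_k\to\infty$, let $Q_k$ be the law of $X/c_k$ at $\theta=c_k$. Its cumulant generating function is

$$A_k(s)=A(\eta(c_k)+s/c_k)-A(\eta(c_k)),$$

which satisfies

$$A_k(0)=0,\qquad A_k'(0)=1,\qquad A_k''=\kappa(c_kA_k')\,(A_k')^2.\tag{2.1}$$

A weak limit $Q$ of such a sequence is called a *limit law*, and we write $B(s)=\log\int e^{sy}Q(dy)$. Cumulant generating functions may take the value $+\infty$. The following lemma is proved in the Appendix.

**Lemma 2.1.**

**(a)** *Every sequence $(Q_k)$ is tight, and every limit law is carried by $[0,\infty)$. If $Q_k\to Q$, then $A_k\to B$ locally uniformly, with all derivatives, on any interval $(-\infty,s^*)$ on which $\limsup_kA_k$ is finite. One can always take $s^*=0$, and one can take some $s^*>0$ if $\kappa^*<\infty$.*

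**(b)** *If $\lambda_*>0$, then the point mass at 1 is not a limit law, and $\kappa_*>0$.*

**(c)** *If $\lambda^*<\infty$, then $\kappa^*<\infty$.*

For a non-degenerate limit law $Q$, set $S=\operatorname{supp}(Q)\cap(0,\infty)$ and $I=(\inf S,\sup S)$. The next condition is used only for necessity. Lemma 2.4 verifies it for the three classes named in the Summary.

**Condition R.** Every non-degenerate limit law either is infinitely divisible or is such that $S$ has an accumulation point in $I$.

### 2.1. Non-minimaxity results

We first record two consequences of (1.4), (1.5) and the fact that $A(\eta(\theta))$ increases for $\theta>0$. For each $\ell$ in the indicated range, there is an $N>1$ such that, for all $b\ge a\ge N$,

$$A(\eta(b))-A(\eta(a))\le\frac1\ell\log\frac{Nb}{a}\qquad\text{if }0<\ell<\lambda_*,\tag{2.2}$$

$$A(\eta(b))-A(\eta(a))\ge\frac1\ell\log\frac{b}{Na}\qquad\text{if }\lambda^*<\ell<\infty.\tag{2.3}$$

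Let $m_2(\theta)=\mathbb E_\theta X^2$. For measurable $u$ with $|u|\le1$, define

$$Tu(\theta)=\frac{\mathbb E_\theta\big[u(X)\,X\,\{(1+\lambda)\theta-X\}\big]}{m_2(\theta)}.$$

**Lemma 2.2.** *Let $\lambda>0$ and $\Theta_0\subset[\theta_0,\infty)$ with $\theta_0>0$. Suppose that, for some $u$, $N$ and $c>0$, we have $Tu(\theta)\ge c$ for all $\theta\in\Theta_0\cap[N,\infty)$. Then $\delta_{\lambda,0}$ is not self-minimax on $\Theta_0$.*

**Proof.** Let $g(x)=xu(x)+K$. We have $|Tu|\le2+\lambda$, and $m_2$ is bounded on $[\theta_0,N]$. Hence, for $K$ large enough,

$$\mathbb E_\theta\big[g(X)\{(1+\lambda)\theta-X\}\big]=m_2(\theta)\,Tu(\theta)+K\lambda\theta\ge c\,m_2(\theta)\quad\text{for all }\theta\in\Theta_0.$$

Also $\mathbb E_\theta g^2\le Cm_2(\theta)$ for some $C$, since $m_2\ge\theta_0^2$. With $\epsilon=c/C$, the estimator $\delta=(X+\epsilon g(X))/(1+\lambda)$ satisfies

$$(1+\lambda)^2\{\mathbb E_\theta(\delta-\theta)^2-w(\theta)\}\le(-2\epsilon c+\epsilon^2C)\,m_2(\theta)=-\epsilon c\,m_2(\theta).$$

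As $w\le m_2$, its maximum risk is less than 1. □

The next lemma, also proved in the Appendix, is the key step. It says that self-minimaxity limits the growth of the conjugate prior $e^{-\lambda B(s)}ds$ of some limit law. Put

$$\omega(y)=\frac1{1+\log^2y},\qquad\phi(y)=y\,\omega(y),\qquad y>0.$$

The function $\phi$ is non-decreasing, with $\phi(1)=1$ and $\phi(\infty)=\infty$.

**Lemma 2.3.** *Assume Condition R, and that $\lambda_*>0$ or $\lambda^*<\infty$. Let $\lambda>0$, and suppose that $\delta_{\lambda,0}$ is self-minimax on $\Theta_0\subset[\theta_0,\infty)$ with $\theta_0>0$. Then there are a sequence $c_k\to\infty$ with a non-degenerate limit law, and an $s^*\in(0,\infty]$, such that:*

**(i)** *$B$ is finite on $(-\infty,s^*)$, $A_k\to B$ there with all derivatives, and $B(s)\to\infty$ as $s\uparrow s^*$;*

**(ii)** $\displaystyle\int_{-\infty}^{s^*}\phi(B'(s))\,e^{-\lambda B(s)}B'(s)\,ds<\infty$;

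**(iii)** *$\operatorname{dist}(B'(s),\Theta_0/c_k)\to0$ for every $s<s^*$.*

**Theorem 2.1.** *Assume model (1.1) and $\theta_0>\gamma$. The estimator $\delta_{\lambda,\gamma}$ is not self-minimax on $[\theta_0,\infty)$ in each of the following cases:*

**(a)** *$\lambda\notin[\kappa_*,\kappa^*]$;*

**(b)** *$\lambda\notin[\lambda_*,\lambda^*]$, and either $\lambda=0$ or Condition R holds.*

**Proof.** **(a)** For $\lambda>0$, apply Lemma 2.2 with $u\equiv\pm1$, for which $Tu=\pm(\lambda-\kappa)/(1+\kappa)$. For $\lambda=0<\kappa_*$, we have $\kappa\ge c$ on $[\theta_0,\infty)$ for some $c>0$. The risk of $X/(1+c)$ is then $(1+c^2/\kappa)/(1+c)^2\le1/(1+c)$.

**(b)** The case $\lambda=0$ follows from part (a) and Lemma 2.1(b). Let $\lambda>0$ and suppose that $\delta_{\lambda,0}$ is self-minimax. Since $\lambda<\lambda_*$ or $\lambda>\lambda^*$, Lemma 2.3 applies.

(I) If $\lambda<\lambda_*$, choose $\ell\in(\lambda,\lambda_*)$. Apply (2.2) with $a=c_kA_k'(-1)$ and $b=c_kA_k'(s)$, and let $k\to\infty$. This gives

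$$B'(s)\ge c\,e^{\ell B(s)},\qquad\text{where }c=B'(-1)e^{-\ell B(-1)}/N>0,\tag{2.4}$$

for $-1<s<s^*$. By (i) and the substitution $v=B(s)$, the integral in (ii) is at least

$$\int_{B(-1)}^\infty\phi(ce^{\ell v})\,e^{-\lambda v}\,dv,$$

which is infinite because $\ell>\lambda$.

(II) If $\lambda>\lambda^*$, choose $\ell\in(\lambda^*,\lambda)$. Applying (2.3) with $a=c_kA_k'(s)$ and $b=c_kA_k'(-1)$ gives (2.4) for $s<-1$. Thus $(e^{-\ell B})'\le-c\ell$ there, so that $B(s)\to-\infty$ as $s\to-\infty$. The integral in (ii) is at least

$$\int_{-\infty}^{B(-1)}\phi(ce^{\ell v})\,e^{-\lambda v}\,dv,$$

which is infinite because $\ell<\lambda$.

Both cases contradict Lemma 2.3. □

### 2.2. Minimaxity results

We now come to the main result. As in Hodges & Lehmann (1951) and MRS, the proof starts from a differential inequality for the bias. We then relate bounded solutions to long averages of a coefficient, a device familiar from the theory of exponential dichotomies (Coppel, 1978).

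**Theorem 2.2.** *Assume model (1.1), and let $\lambda\in[0,\infty)$ and $\gamma\in\mathbb R$.*

**(a)** *If $\lambda_*\le\lambda\le\lambda^*$, then $\delta_{\lambda,\gamma}$ is self-minimax on $[\theta_0,\infty)$ for every $\theta_0$.*

**(b)** *If Condition R holds and $\theta_0>\gamma$, then $\delta_{\lambda,\gamma}$ is self-minimax on $[\theta_0,\infty)$ if and only if $\lambda_*\le\lambda\le\lambda^*$.*

**(c)** *For every family (1.1) and every $\theta_0$, the estimator $X$ is minimax on $[\theta_0,\infty)$ under loss $(\delta-\theta)^2/\mathbb V(\theta)$ if and only if $\kappa_*=0$.*

**Proof.** Parts (b) and (c) follow from part (a) and Theorem 2.1. For (c), note that $\gamma$ is immaterial when $\lambda=0$, and that $\kappa_*=0$ implies $\lambda_*=0$ by Lemma 2.1(b).

To prove (a), consider an estimator $\delta$ whose risk is at most $(1-\epsilon)^2$ on an open interval of positive values of $\theta$, where $0<\epsilon<1$. Set

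$$g=(1+\lambda)\delta-X,\qquad Z=X-(1+\lambda)\theta,\qquad m(\theta)=\mathbb E_\theta g.$$

On this interval $m$ is smooth, $\operatorname{Cov}_\theta(g,X)=\mathbb Vm'$, and

$$\mathbb E_\theta(Z+g)^2\le(1-\epsilon)^2\,\mathbb E_\theta Z^2,\qquad\mathbb E_\theta Z^2=\mathbb V+\lambda^2\theta^2.$$

The Cauchy–Schwarz inequality, applied to $\mathbb E_\theta\{(Z+g)Z\}$, gives

$$\mathbb Vm'-\lambda\theta m=\mathbb E_\theta(gZ)\le-\epsilon\,\mathbb E_\theta Z^2.$$

The Cramér–Rao inequality gives

$$(m-\lambda\theta)^2+\mathbb V\,(1+m')^2\le\mathbb E_\theta Z^2.$$

In terms of $\beta(t)=e^{-t}m(e^t)$, with $\kappa$ evaluated at $e^t$, these two inequalities read

$$\beta'+(1-\lambda/\kappa)\,\beta\le-\epsilon\,(1+\lambda^2/\kappa),\tag{2.5}$$

$$(\beta-\lambda)^2+\kappa\,(1+\beta+\beta')^2\le\lambda^2+\kappa.\tag{2.6}$$

If $\delta_{\lambda,0}$ is not self-minimax on $[\theta_0,\infty)$, then (2.5) and (2.6) hold on some half-line $[t_1,\infty)$, for some $\delta$ and $\epsilon$. We show that this forces $\lambda\notin[\lambda_*,\lambda^*]$.

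(I) Let $\lambda=0$. Then (2.5) gives $\limsup_{t\to\infty}\beta(t)\le-\epsilon$, and (2.6) gives $\kappa\ge\beta^2$. Hence $\lambda_*\ge\kappa_*\ge\epsilon^2>0$.

(II) Let $\lambda>0$. Wherever $\beta\notin[0,2\lambda]$, (2.6) implies $-2\le\beta+\beta'\le0$. So $\beta'<0$ where $\beta>2\lambda$, and $\beta'>0$ where $\beta<-2$. Consequently $|\beta|\le C$ on $[t_1,\infty)$ for some $C$.

Next put $c=\epsilon\min(1,\lambda)/2$. Wherever $|\beta|\le c$, (2.5) implies $\beta'\le-\epsilon/2$. Thus, if $\beta$ ever lies in $[-c,c]$, it leaves through $-c$ in finite time and does not return. For all large $t$, therefore, $\beta$ has a constant sign $\tau\in\{-1,1\}$ and $c\le|\beta|\le C$.

Dividing (2.5) by $|\beta|$ gives $\tau\{(\log|\beta|)'+1-\lambda/\kappa\}\le-\epsilon/C$. Averaging over $[\log a,\log b]$, with $a$ large, we obtain

$$\tau\Big(1-\frac{\lambda}{H(a,b)}\Big)\le-\frac\epsilon C+\frac{\log(C/c)}{\log(b/a)}.$$

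It follows that $\lambda^*<\lambda$ if $\tau=1$, and that $\lambda_*>\lambda$ if $\tau=-1$. □

**Corollary 2.1.** *If $\kappa(\theta)\to\lambda<\infty$, then $\delta_{\lambda,\gamma}$ is self-minimax on $[\theta_0,\infty)$ for all $\gamma$ and $\theta_0$, whether or not the integrals (1.3) diverge.*

**Proof.** Here $\lambda_*=\lambda^*=\lambda$. □

**Remark 2.1.** Under (1.6), every estimator satisfies $\limsup_{\theta\to\infty}\mathbb E_\theta(\delta-\theta)^2/w(\theta)\ge1$. Hence $\delta_{\lambda,\gamma}$ is also minimax under any loss $(\delta-\theta)^2/w_2(\theta)$ for which $w/w_2$ is bounded on $[\theta_0,\infty)$ and tends to its supremum at infinity. This extends Corollary 2.1 of MRS. Replacing $X$ by $-X$ extends their Theorem 2.3, on upper-bound restrictions, in the same way.

### 2.3. Examples

We begin with the scope of Condition R.

**Lemma 2.4.** *Condition R holds in each of the following cases:*

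**(a)** *the distributions (1.1) are infinitely divisible;*

**(b)** *$\nu$ has a log-concave density with respect to Lebesgue measure or to counting measure on $\mathbb Z$;*

**(c)** *$X$ is the sum of $n\ge2$ independent and identically distributed observations from a family of the form (1.1), and $0<\kappa_*\le\kappa^*<\infty$.*

**Proof.** **(a)** Infinite divisibility is preserved by weak limits (Sato, 1999).

**(b)** Each law of $X$ is unimodal. In the discrete case, adding an independent uniform variable on $(0,1)$ gives a unimodal density and does not change the limit laws. Weak limits of unimodal laws are unimodal (Dharmadhikari & Joag-Dev, 1988), and a unimodal law has an interval as its support.

**(c)** By Lemma 2.1(a) applied to one observation, a limit law has the form $Q=P^{*n}$ with $P$ carried by $[0,\infty)$. By (2.1), $\kappa_*\le-(1/B')'\le\kappa^*$ on $(-\infty,0)$, so $B'(s)\asymp1/|s|$ as $s\to-\infty$. Hence $\inf\operatorname{supp}Q=B'(-\infty)=0$ and $Q(\{0\})=e^{B(-\infty)}=0$. The same then holds for $P$, whose support thus contains 0 and a strictly decreasing sequence $y_j\to0$. Since $n\ge2$, the set $S$ contains all the points $y_j$ and $y_1+y_j$. So $y_1$ is an accumulation point of $S$, and it lies in $(y_2,2y_1)\subset I$. □

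The normal, Poisson, gamma and negative binomial results of MRS are contained in Corollary 2.1. The families below are not covered by their theorem. We write $\eta=-s$. The asymptotic equivalences in the first two examples come from Karamata's theorem for Laplace transforms (Bingham, Goldie & Teugels, 1987, Section 1.7).

**Example 2.1.** (Failure of Karlin's condition) Let $\nu(dx)=x^{\alpha-1}(\log x)^{-p}dx$ on $(e,\infty)$, with $p>\alpha>0$. As $s\downarrow0$,

$$\int x^je^{-sx}\nu(dx)\sim\Gamma(\alpha+j)\,s^{-\alpha-j}\{\log(1/s)\}^{-p},\qquad j=0,1,2.$$

Thus $\kappa\to1/\alpha$. For $\lambda=1/\alpha$, the first integrand in (1.3) is of order $s^{-1}\{\log(1/s)\}^{-p/\alpha}$, so the integral converges for every $\gamma$. Nevertheless, $\delta_{1/\alpha,\gamma}$ is self-minimax under every lower-bound restriction.

**Example 2.2.** (An interval of solutions) Consider the compound Poisson family with

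$$A(-s)=\int_e^\infty e^{-sx}\,\zeta(x)\,\frac{dx}{x},$$

where $\zeta$ is positive, continuous and slowly varying. Then $\theta\sim\zeta(1/s)/s$ and $\kappa\sim1/\zeta(1/s)$. Hence $\kappa$ is slowly varying in $\theta$, which gives $\lambda_*=\kappa_*$ and $\lambda^*=\kappa^*$.

For $\zeta(x)=2+\sin\log\log x$, the estimator $X/(1+\lambda)$ is self-minimax on $[\theta_0,\infty)$ exactly when $1/3\le\lambda\le1$. For $\zeta(x)=\exp(\sqrt t\,\sin t)$ with $t=\log\log x$, it is self-minimax for every $\lambda\ge0$.

In the last two examples, $\Phi_m(s)=\sum_{i\in\mathbb Z}2^{mi}e^{-2^is}$ for $m=1,2,3$. By uniqueness of Laplace transforms, $\Phi_1$ is not a multiple of a power of $s$.

**Example 2.3.** (A unique solution without convergence) Let $X=\sum_{j\ge0}2^jN_j$, where the $N_j$ are independent Poisson variables with means $e^{-2^js}$. As $s\downarrow0$,

$$A(-s)=\sum_{j\ge0}e^{-2^js}=\log_2(1/s)+O(1),\qquad\theta\asymp1/s,$$

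so $\lambda_*=\lambda^*=\log2$. Along $\eta=-s2^{-j}$, $j\to\infty$, the function $\kappa$ tends to $(1/\Phi_1)'(s)$, which is not constant in $s$. Thus $\kappa$ has no limit. The family is infinitely divisible, so $X/(1+\lambda)$ is self-minimax on $[\theta_0,\infty)$ if and only if $\lambda=\log2$.

**Example 2.4.** (Condition R cannot be omitted) Let $\nu$ put mass $2^j$ at $2^j$, for $j\ge0$. Both $e^{A(-s)}$ and $\theta$ are of order $1/s$, so $\lambda_*=\lambda^*=1$. Along $\eta=-s2^{-j}$, uniformly in $s\in[1,2]$,

$$2^{-j}\theta\to\mu(s)=\frac{\Phi_2(s)}{\Phi_1(s)},\qquad\kappa\to K(s)=\frac{\Phi_1(s)\Phi_3(s)}{\Phi_2(s)^2}-1=(1/\mu)'(s).$$

The range of $K$ is $[\kappa_*,\kappa^*]\subset(0,\infty)$. It is not a single point, since otherwise $\Phi_1$ would be a multiple of a power of $s$.

We claim that $X/(1+\lambda)$ is self-minimax on $[\theta_0,\infty)$ for every $\lambda=K(s)$. At $\eta=-s2^{-j}$ we have

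$$\mathbb P(X=2^{j+i})\ge p_i:=2^ie^{-2^is}/\Phi_1(s)\quad\text{for }i\ge-j,$$

and $4^{-j}w\to\mu^2\lambda/(1+\lambda)$. Suppose that $\delta$ has maximum risk $r<1$, and put $d_j=2^{-j}\delta(2^j)$. For every $N$,

$$\limsup_{j\to\infty}\sum_{|i|\le N}p_i(2^id_{j+i}-\mu)^2\le\frac{r\mu^2\lambda}{1+\lambda}.$$

In particular $(d_j)$ is bounded. Let $d$ be a limit point of the averages $J^{-1}\sum_{J<j\le2J}d_j$. Jensen's inequality, followed by $N\to\infty$, gives

$$\mu^2\{(1+\lambda)d^2-2d+1\}=\sum_ip_i(2^id-\mu)^2\le\frac{r\mu^2\lambda}{1+\lambda}.$$

The left side is at least $\mu^2\lambda/(1+\lambda)$, a contradiction.

With one observation, the self-minimax values of $\lambda$ therefore fill $[\kappa_*,\kappa^*]$, and Theorem 2.1(a) is sharp. For the sum of $n\ge2$ observations from this family, Lemma 2.4(c) applies and the only self-minimax value is $\lambda=1/n$.

## 3. Minimax estimation under more general restrictions

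Suppose now that $\kappa$ has a positive finite limit, as in the gamma and negative binomial models. We can then determine how much of the half-line is needed for minimaxity.

**Theorem 3.1.** *Assume model (1.1) with $\kappa(\theta)\to\lambda\in(0,\infty)$. Let $\Theta_0$ be a non-empty subset of $[\theta_0,\infty)$, where $\theta_0>\gamma$. Then $\delta_{\lambda,\gamma}$ is self-minimax on $\Theta_0$ if and only if there is a sequence $c_k\to\infty$ such that*

$$\operatorname{dist}(y,\Theta_0/c_k)\to0\quad\text{for every }y>0.\tag{3.1}$$

**Proof.** Property (3.1) is unchanged by translating $\Theta_0$, so we again take $\gamma=0$.

By (2.1) and Lemma 2.1(a), every limit law satisfies $B''=\lambda(B')^2$ near 0, with $B'(0)=1$. It is therefore the gamma law with $B(s)=-\lambda^{-1}\log(1-\lambda s)$, and Condition R holds. If $\delta_{\lambda,0}$ is self-minimax, part (i) of Lemma 2.3 forces $s^*=1/\lambda$. Since $B'$ maps $(-\infty,1/\lambda)$ onto $(0,\infty)$, part (iii) is (3.1).

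Conversely, assume (3.1), and suppose that $\delta$ has maximum risk $r<1$ on $\Theta_0$. Choose $\epsilon\in(0,1)$ with $r<(1-\epsilon)^2$, and fix $K>1$. The convergence in (3.1) is locally uniform, because distance functions are 1-Lipschitz. So each $\theta\in(c_k,Kc_k)$ lies between points $\theta_1<\theta_2$ of $\Theta_0$ with $\theta_2/\theta_1\to1$, uniformly as $k\to\infty$.

Write $\eta_i=\eta(\theta_i)$ and $\eta(\theta)=\alpha\eta_1+(1-\alpha)\eta_2$. Then

$$p_{\eta(\theta)}=e^{\Delta}p_{\eta_1}^\alpha p_{\eta_2}^{1-\alpha}\le e^\Delta\{\alpha p_{\eta_1}+(1-\alpha)p_{\eta_2}\},$$

where

$$\Delta=\alpha A(\eta_1)+(1-\alpha)A(\eta_2)-A(\eta(\theta))\le(\eta_2-\eta_1)(\theta_2-\theta_1)=O\big((\theta_2/\theta_1-1)^2\big).$$

Minkowski's inequality gives $\{\mathbb E_{\theta_i}(\delta-\theta)^2\}^{1/2}\le\{rw(\theta_i)\}^{1/2}+|\theta-\theta_i|$, and $w(\theta)\sim\lambda\theta^2/(1+\lambda)$. The risk of $\delta$ on $(c_k,Kc_k)$ is therefore at most $r+o(1)$.

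Thus (2.5) and (2.6) hold, for large $k$, on the interval $(\log c_k,\log c_k+\log K)$. There (2.6) gives $|\beta|\le2\lambda+1$, and (2.5) then gives $\beta'\le-\epsilon+o(1)$ uniformly. Hence $\epsilon\log K\le2(2\lambda+1)$, which is false for large $K$. □

**Example 3.1.** (Negative binomial) Let $X\sim NB(r,\theta)$, so that $\kappa(\theta)=1/r+1/\theta$. The estimator $rX/(r+1)$ is self-minimax on any positive increasing unbounded sequence with $\theta_{j+1}/\theta_j\to1$, such as $\{e^{\sqrt j}:j\ge1\}$. It is not self-minimax on $\{q^j:j\ge1\}$ for any $q>1$.

## 4. Concluding remarks

Self-minimaxity under a lower-bound restriction requires neither Karlin's conditions nor convergence of the coefficient of variation. For every family (1.1) and every $\theta_0>\gamma$, the set of self-minimax values of $\lambda$ contains the finite points of $[\lambda_*,\lambda^*]$ and is contained in $[\kappa_*,\kappa^*]$. The first inclusion is an equality under Condition R, and the second is an equality in Example 2.4.

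Two questions remain. One is to describe this set when Condition R fails. The other concerns targets $\gamma\ge\theta_0$ with $\lambda>0$, for which we have shown (1.6) to be sufficient but have not shown it to be necessary.

## Appendix

**PROOF OF LEMMA 2.1.** **(a)** Fix $s<0$. Since $\eta(c_k)+s/c_k\to\bar\eta$, we have $A_k'>0$ on $[s,0]$, and hence $A_k(s)\le0$, for large $k$. If $Y\sim Q_k$, then $\mathbb EY=1$ and eventually $\mathbb EY^-\le\mathbb Ee^{-Y}\le1$. This gives tightness. Also $\limsup_kQ_k((-\infty,-\epsilon])\le e^{s\epsilon}$ for all $s<0<\epsilon$, so limit laws are carried by $[0,\infty)$.

Weak convergence, together with eventual boundedness of the moment generating functions at each point of an open interval, gives their convergence on the corresponding complex strip, by uniform integrability. Vitali's theorem makes the convergence locally uniform, with all derivatives.

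If $\kappa^*<K<\infty$, then (2.1) gives $(1/A_k')'\ge-K$ for large $k$ and for $s\ge0$ in the domain of $A_k'$. Since $A_k'$ tends to infinity at the right end of its domain, that domain contains $[0,1/K)$, and $A_k'(s)\le1/(1-Ks)$ there. So we can take $s^*=1/K$.

**(b)** For the point mass at 1, $B(s)=s$. Applying (2.2) with $a=c_kA_k'(s)$ and $b=c_kA_k'(-1)$ would give $-1-s\le\ell^{-1}\log N$ for all $s<-1$, which is impossible. If $\kappa(c_k)\to0$, then $Q_k$ tends to this point mass. Hence $\kappa_*>0$.

**(c)** The ratio $\mathbb E_\theta(X^+)^2/\mathbb E_\theta X^+$ is non-decreasing, being the mean in the exponential family generated by $x^+\nu(dx)$. The moments of $X^-$ are non-increasing in $\theta$, so this ratio is asymptotic to $\theta(1+\kappa(\theta))$. For large $a$ and all $\theta\ge a$, we thus have

$$\theta(1+\kappa(\theta))\ge a(1+\kappa(a))/2.$$

If $\kappa(a_k)\to\infty$ with $a_k\to\infty$, it follows that $\kappa\to\infty$ uniformly on $[a_k,a_k\sqrt{\kappa(a_k)}]$. Then $\lambda^*=\infty$. □

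**PROOF OF LEMMA 2.3.** Constants $C$ do not depend on $k$, and we pass to subsequences without changing notation.

*Step 1: nearly least favourable priors.* The unit ball $U$ of $L^\infty(\nu)$ is weak\* compact, and $u\mapsto Tu(\theta)$ is weak\* continuous. Fix $k\ge1$. By Lemma 2.2, the closed sets $\{u\in U:Tu(\theta)\ge1/k\}$, for $\theta\in\Theta_0\cap[k,\infty)$, have empty intersection. So do finitely many of them, indexed by $\theta_1,\dots,\theta_m$, say.

Separate the compact convex set $\{(Tu(\theta_i))_{i\le m}:u\in U\}$ from $[1/k,\infty)^m$. This gives a probability vector $(\sigma_i)$ with $\sum_i\sigma_iTu(\theta_i)\le1/k$ for all $u\in U$. Let $\Pi_k$ put mass $\sigma_i/m_2(\theta_i)$ at $\theta_i$, and define

$$f_k=\int p_{\eta(\theta)}\,\Pi_k(d\theta),\qquad\tilde f_k=\int\theta\,p_{\eta(\theta)}\,\Pi_k(d\theta),$$

$$D_k(x)=\big|x\{(1+\lambda)\tilde f_k(x)-xf_k(x)\}\big|.$$

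Then $\int x^2f_k\,d\nu=1$, and taking the supremum over $u$ gives $\int D_k\,d\nu\le1/k$. The measure $\mu_k(d\theta)=\theta^2\,\Pi_k(d\theta)$ has total mass $\int x\tilde f_k\,d\nu$ and satisfies $\int(1+\kappa)\,d\mu_k=1$. Therefore

$$\mu_k(\mathbb R)\to\frac1{1+\lambda},\qquad\int\kappa\,d\mu_k\to\frac\lambda{1+\lambda}.\tag{A.1}$$

*Step 2: localization.* We choose a set $G$ such that $\liminf_k\mu_k(G)>0$ and every limit law along a sequence in $G$ is non-degenerate.

- If $\lambda^*<\infty$, take $G=\{\kappa\ge\lambda/2\}$. By Lemma 2.1(c), $\kappa$ is bounded at infinity, so (A.1) gives the first property. The second holds because $B''(0)\ge\lambda/2$, by Lemma 2.1(a).
- Otherwise $\lambda_*>0$, and we take $G=\{\kappa\le2\lambda\}$. The first property follows from (A.1) and Markov's inequality. Along $G$ the second moments of the $Q_k$ are bounded, so a limit law has mean 1. It is non-degenerate by Lemma 2.1(b).

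There is a $q>1$ such that

$$A'(\eta(c)-1/c)\le c/q\quad\text{for all large }c\in G.\tag{A.2}$$

Otherwise some limit law along $G$ would have $B'(-1)=1$, whereas $B'$ is strictly increasing and at most 1 on $(-\infty,0)$.

Put $G_j=G\cap(q^{j-1},q^j]$. Whenever $\mu_k(G_j)>0$, let $c_{kj}$ be the largest atom of $\mu_k$ in $G_j$. The sum of $\omega(y/c_{kj})$ over these $j$ is bounded, uniformly in $k$ and $y>0$. The measure

$$\xi_k=\mu_k+(x^2f_k+kD_k)\,\nu\quad\text{on }(0,\infty)$$

has mass at most 3. Since $\liminf_k\mu_k(G)>0$, we have for large $k$

$$\sum_j\int\omega(y/c_{kj})\,\xi_k(dy)\le C\sum_j\mu_k(G_j).$$

Hence there is an index $j=j(k)$ such that, with $c_k=c_{kj}\ge k$ and $z_k=\mu_k(G_j)>0$,

$$\int\omega(y/c_k)\,\xi_k(dy)\le Cz_k.\tag{A.3}$$

Along a subsequence, $Q_k$ converges to a non-degenerate law $Q$.

Let $\pi_k$ be the image of $c_k^2\Pi_k/z_k$ under $\theta\mapsto s=c_k\{\eta(\theta)-\eta(c_k)\}$. In this parametrization $\theta/c_k=A_k'(s)$, and $X/c_k$ has law $e^{sy-A_k(s)}Q_k(dy)$. Define the positive measures

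$$\rho_k=e^{-A_k}\pi_k,\qquad\tilde\rho_k=A_k'\,\rho_k,$$

and their Laplace transforms $M_k(y)=\int e^{sy}\rho_k(ds)$ and $\tilde M_k(y)=\int e^{sy}\tilde\rho_k(ds)$. The three parts of (A.3) become

$$\int A_k'\,\phi(A_k')\,d\pi_k\le C,\tag{A.4}$$

$$\int_{y>0}y\,\phi(y)M_k(y)\,Q_k(dy)\le C,\tag{A.5}$$

$$\int_{y>0}\phi(y)\,\big|(1+\lambda)\tilde M_k(y)-yM_k(y)\big|\,Q_k(dy)\le C/k.\tag{A.6}$$

By (A.2), the atoms of $\mu_k$ in $G_{j(k)}$ are mapped into $[-1,0]$. They contribute exactly 1 to $\int(A_k')^2d\pi_k$, and at these points $0<A_k'\le1$ and $A_k\le0$. Thus

$$\rho_k([-1,0])\ge1.\tag{A.7}$$

*Step 3: passage to the limit.* The interval $I$ is non-empty under Condition R, because a non-degenerate infinitely divisible law has unbounded support. Let $J\subset I$ be a compact interval. On each side of $J$, choose a bounded open interval that meets $S$, is disjoint from $J$, and is bounded away from 0. The $Q_k$-masses of these two intervals have positive lower limits. By (A.5) and (A.6), each interval contains, for large $k$, a point at which $M_k+\tilde M_k$ is at most a constant depending only on $J$. By convexity, the same bound holds on $J$.

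So $\rho_k$ and $\tilde\rho_k$ are uniformly bounded on compact sets. Along a subsequence they converge vaguely to measures $\rho$ and $\tilde\rho$, and $\rho\ne0$ by (A.7). For $y\pm\epsilon\in I$,

$$\int_{|s|>K}e^{sy}\rho_k(ds)\le e^{-\epsilon K}\{M_k(y-\epsilon)+M_k(y+\epsilon)\},$$

and likewise for $\tilde\rho_k$. Hence $M_k$ and $\tilde M_k$ converge on $I$ to the Laplace transforms $M$ and $\tilde M$ of $\rho$ and $\tilde\rho$, which are finite there. By convexity, the convergence is locally uniform. Using continuous test functions with compact support in $I$, we deduce from (A.5) and (A.6) that

$$\int_{I\cap[1,\infty)}M\,dQ<\infty,\qquad(1+\lambda)\tilde M(y)=yM(y)\quad\text{for }y\in S\cap I.\tag{A.8}$$

*Step 4: a uniqueness argument.* Let $r(s)=(1+\lambda)\tilde\rho((s,\infty))$. By Tonelli's theorem, the measure $r(s)\,ds$ has Laplace transform $(1+\lambda)\tilde M(y)/y$ on $I$. By (A.8), this agrees with $M$ on $S\cap I$. We claim that

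$$\rho(ds)=r(s)\,ds.\tag{A.9}$$

If $S$ has an accumulation point in $I$, the two analytic transforms agree on all of $I$, and (A.9) follows.

Otherwise $Q$ is infinitely divisible on $[0,\infty)$. Then

$$B(s)=a_0s+\int_0^\infty(e^{sx}-1)\,\Lambda(dx),$$

with $a_0\ge0$ and a Lévy measure $\Lambda\ne0$ (Sato, 1999). Take $h>0$ in the support of $\Lambda$. The support of $Q$ contains $a_0+nh$ for every integer $n\ge0$, since with positive probability exactly $n$ jumps fall near $h$ and the remaining jumps have an arbitrarily small sum. Choose a point $y_0\in I\cap[1,\infty)$ of this form. By (A.8), the images of $e^{sy_0}\rho(ds)$ and $e^{sy_0}r(s)\,ds$ under $s\mapsto v=e^{hs}$ are finite measures with the same moments.

We use Hardy's criterion (see Stoyanov & Lin, 2013): a finite measure on $[0,\infty)$ that integrates $e^{\sqrt v}$ is the only measure on $[0,\infty)$ with its moments. For $s\ge0$, we have $B(s)\ge\Lambda((3h/4,\infty))(e^{3hs/4}-1)$. Hence, for all large $s$,

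$$\int_{[y_0,\infty)}e^{sy}\,Q(dy)\ge e^{B(s)}-e^{sy_0}\ge\exp\big(sy_0+e^{hs/2}\big).$$

The left side is $\rho$-integrable by (A.8). Together with $M(y_0)<\infty$, this gives $\int\exp(sy_0+e^{hs/2})\,\rho(ds)<\infty$. Hardy's criterion applies and proves (A.9).

*Step 5: identification of the prior.* Each $A_k$ is non-negative and non-decreasing on $[0,\infty)$. Along a subsequence, $A_k(s)$ converges in $[0,\infty]$ for every rational $s\ge0$. Let $s^*$ be the supremum of the rationals at which the limit is finite. Then $A_k(s)\to\infty$ for $s>s^*$, while Lemma 2.1(a) applies on $(-\infty,s^*)$.

On the latter interval $\tilde\rho=B'\rho$, so (A.9) gives $r'=-(1+\lambda)B'r$. Thus, for some $c_0\ge0$,

$$r(s)=c_0\,e^{-(1+\lambda)B(s)},\qquad s<s^*.\tag{A.10}$$

We next show that neither $\rho$ nor $\tilde\rho$ charges $[s^*,\infty)$. Since $A_k'\ge1$ for $s\ge0$, (A.4) gives $\pi_k([0,\infty))\le C$. For $s>s^*$, it follows that $\rho_k([s,\infty))\le Ce^{-A_k(s)}\to0$. As $\rho$ has no atoms by (A.9), $\rho([s^*,\infty))=0$.

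For $K>1$, we have $A_k\ge0$ on $\{A_k'>K\}$, so (A.4) gives $\tilde\rho_k(\{A_k'>K\})\le C/\phi(K)$. Off this set, $\tilde\rho_k\le K\rho_k$. Passing to the limit, every compact set $E$ satisfies

$$\tilde\rho(E)\le K\rho(E)+C/\phi(K).$$

Taking $E\subset[s^*,\infty)$ and letting $K\to\infty$ gives $\tilde\rho([s^*,\infty))=0$.

Since $\rho\ne0$, we conclude that $c_0>0$. By its definition, $r(s)\to0$ as $s\uparrow s^*$. So (A.10) forces $B(s)\to\infty$, and in particular $s^*>0$. This proves (i).

Finally, $\pi_k=e^{A_k}\rho_k$ converges vaguely on $(-\infty,s^*)$ to $c_0e^{-\lambda B(s)}ds$, so (ii) follows from (A.4). The limit has a positive density, so every $s<s^*$ is a limit of atoms $s_k$ of $\pi_k$. Then $A_k'(s_k)\in\Theta_0/c_k$ and $A_k'(s_k)\to B'(s)$, which proves (iii). □
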